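# The Task Complexity of Approximately Truthful Peer Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction pays annotators by comparing their labels with one another, without access to ground truth. We determine how many tasks it needs to be approximately truthful under an unknown prior. Suppose there are $C\ge4$ labels and payments are bounded by $B$, in units of the reward for effort on a fair bit. Keeping the gain from misreporting below $\varepsilon$ under every prior then takes
$$\Theta\Big(\sqrt{C/\varepsilon}+\frac{C}{\varepsilon\log(BC/\varepsilon)}\Big)$$
tasks. The lower bound holds for all payment rules. It uses the fact that a nearly truthful rule must pay nearly the same for a signal and for any sufficient statistic of it. For the stronger requirement of informed truthfulness, we give a bounded rule that uses $O((C/\varepsilon)\log(C/\varepsilon))$ tasks, which is optimal up to logarithmic factors.

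## 1 Introduction

Many learning systems are trained and evaluated on human labels that cannot be verified. Peer prediction [MRZ05] rewards such labels by comparing the reports of different annotators. In its multi-task form [DG13], two agents label the same $T$ independent tasks, and each is paid a function of the two lists. A mechanism is *detail-free* if it does not depend on the joint law of the agents' signals, which is called the prior.

A detail-free mechanism is truthful when its expected payment obeys the data processing inequality [KS19]. The determinant mechanism [Kon20] achieves this exactly with $2C$ tasks on $C$ labels. However, its expected payment is zero whenever the prior is a singular matrix. Two annotators who agree perfectly but use only part of the label set earn no more than two who guess.

Mechanisms that do reward such priors with a fixed number of tasks allow a gain of $\varepsilon$ from lying. The detail-free correlated agreement mechanism [SAFP16], for example, uses $O(C^3/\varepsilon^2)$ tasks at constant confidence. To our knowledge, the optimal number of tasks has remained open, and no lower bound growing with $1/\varepsilon$ was known for general mechanisms.

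We answer this question with three results.

1. We prove that every payment rule with a unit reward for effort on a fair bit can be manipulated by at least a constant times
$$\min\Big\{1,\ \frac{C}{T\min\{T,\log(BT)\}}\Big\}.$$
The rule need not estimate any particular measure of information.
2. We give an explicit rule that attains this bound for all $C\ge 4$, $T\ge2$ and $B\ge16$. The task complexity is therefore $\Theta(C/(\varepsilon\log(C/\varepsilon)))$ with bounded payments and $\Theta(\sqrt{C/\varepsilon})$ with unrestricted payments.
3. We give a bounded rule under which even a joint deviation by both agents gains only $O(C\log T/T)$. For fixed $C$, we also determine the exact order of this gain in $T$ and $B$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, and Section 5 gives two applications. The proofs are in the appendix.

## 2 Related work

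**Approximately truthful mechanisms.** Shnayder et al. [SAFP16] introduced informed truthfulness and obtained it approximately by learning the sign pattern of the correlations. Kong and Schoenebeck [KS19] showed that paying an $f$- or Bregman mutual information is truthful in the limit of infinitely many tasks. Schoenebeck and Yu [SY20] used the variational form of $f$-mutual information to reduce the design problem to learning a scoring function. Bias bounds for entropy estimation also yield mechanisms. For instance, by [Pan03], paying the empirical Shannon information requires $O(C^2/\varepsilon)$ tasks.

**Exactly truthful mechanisms.** Kong [Kon20, Kon22] constructed polynomial information measures with unbiased estimators, and Zheng et al. [ZYC21] studied which problems are elicitable. Aznag et al. [ABC+26] study the number of samples needed to estimate a mutual information without bias, including estimators with a random sample size. Kong [Kon26] studies the limits that data processing places on finite-sample dependence measures. We claim no novelty for the case $\varepsilon=0$ of our lower bound. Frongillo [Fro26] considers strategies that depend on all tasks jointly, which we do not treat.

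**Functional estimation.** Polynomial approximation and moment matching determine the minimax rates for nonsmooth functionals such as entropy [LNS99, Pan03, VV11, JVHW15, WY16]. We use both tools. Moment-matching measures with decaying tails also appear in the study of approximate degree [BKT18]. Our waiting-time statistics are reweighted versions of a classical inverse-sampling device; see [Zha12] for the corresponding series for entropy.

Lower bounds in functional estimation concern one fixed target. A mechanism designer is free to choose the target and to change it with $T$, so our lower bound has to rule out all choices at once. Our upper bounds use the same freedom to depend linearly on $C$, although the prior has $C^2$ entries.

## 3 Approximate truthfulness

Alice and Bob observe i.i.d. pairs $(X_t,Y_t)\in[C]^2$ for $t\in[T]$, where $T\ge2$. Their law is a matrix $U$ with rows $U_x$, row marginal $\pi$ and column marginal $q$. As in [Kon20], each agent applies one randomized map independently to every task. A *strategy* is thus a column-stochastic $C\times C$ matrix, and strategies $S,S'$ produce reports with law $SUS'^\top$.

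A *payment rule* for Alice is a function $p:([C]^2)^T\to\mathbb R$. Bob is treated symmetrically, and a randomized rule can be replaced by its conditional mean. The expected payment
$$F(U)=\langle p,U^{\otimes T}\rangle$$
is a polynomial of degree at most $T$ in the entries of $U$.

**Definition 1 (Regret).** The regret and the informed regret of $p$ are
$$\mathrm{Reg}(p)=\sup_{U,S}\,[F(SU)-F(U)],\qquad \mathrm{Reg}_{\rm inf}(p)=\sup_{U,S,S'}\,[F(SUS'^\top)-F(U)].$$

Since $US'^\top$ is itself a prior, $\mathrm{Reg}(p)\le\varepsilon$ says that truth-telling is an $\varepsilon$-dominant strategy. The stronger condition $\mathrm{Reg}_{\rm inf}(p)\le\varepsilon$ says that no strategy profile pays more than $\varepsilon$ above the truthful one. By continuity, restricting to nonsingular priors of full support changes neither quantity.

A flat payment has no regret, so regret must be measured against the incentive that the rule provides. Suppose $U$ is supported on its first $k<C$ rows. Let $U^\theta$ be the prior with rows $(1-\theta)U_1,\dots,(1-\theta)U_k,\ \theta q$, followed by zeros. It arises when Alice skips each task with probability $\theta$ and reports the label $k+1$ in its place.

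**Definition 2 (Unit reward).** A rule *rewards effort* at $U$ if $F(U^{1/4})-F(U^{3/4})\ge1$. It *rewards information* at $U$ if $F(U^0)-F(U^1)\ge1$.

Let $E$ be the prior of a shared fair bit, so that $E_{11}=E_{22}=1/2$. The minimax regret is
$$\varepsilon^\star(C,T,B)=\inf\{\mathrm{Reg}(p):\ |p|\le B,\ p\text{ rewards effort at }E\},$$
and $\varepsilon^\star_{\rm inf}$ is defined in the same way from $\mathrm{Reg}_{\rm inf}$. We allow $B=\infty$. Section 5.1 shows that the choice of $E$ is not special.

Throughout, logarithms are natural, and $c,K>0$ are absolute constants that may change between occurrences. Matrix $\ell_1$ norms are entrywise. We write
$$\Lambda_B=\min\{T,\log(BT)\}.$$

**Theorem (Informal).** *The smallest achievable regret is of order $C/(T\Lambda_B)$. With bounded payments, the smallest informed regret is of order $C/T$ up to logarithmic factors.*

## 4 Task complexity of peer prediction

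### 4.1 A lower bound for all payment rules

**Theorem 1 (Regret lower bound).** *Let $U$ be supported on its first $k$ rows, where $2\le k\le C-2$. Let $|p|\le B$ with $B\in[2,\infty]$. There is a constant $c_k>0$, depending only on $k$, such that the following hold.*

*(a) If $p$ rewards effort at $U$, then $\mathrm{Reg}(p)\ge c_k\min\{1,\ C/(T\Lambda_B)\}$.*

*(b) If $p$ rewards information at $U$, then $\mathrm{Reg}(p)\ge c_k\min\{1/\log C,\ C/(T\Lambda_B)\}$.*

The proof is in Appendix A. It never uses the size of Bob's alphabet, so it also covers rules that compare Alice with many peers.

**Why is regret unavoidable?** Suppose Alice randomly splits one label into two. The old label is a sufficient statistic of the new one, and each can be generated from the other. Their payments therefore differ by at most $\mathrm{Reg}(p)$.

Now let her move a small mass $s$ to an unused label. She can copy it from any informative row $U_x$, or from the uninformative row $q=\sum_xU_x$. To first order in $s$, a polynomial is linear in the new row. It must value the uninformative copy as the sum of the informative ones, which is incompatible with rewarding effort. We show that this conflict persists up to $s\asymp1/(T\Lambda_B)$, and that it accumulates over the unused labels.

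### 4.2 A matching mechanism

We aim to pay the quadratic information of [KS19], up to a term that Alice cannot affect:
$$J(U)=\sum_{x:\pi_x>0}\frac{\|U_x\|_2^2}{\pi_x}=\mathbb E\,\|\mathbb P(Y=\cdot\mid X)\|_2^2 .$$
Let $\widehat X$ be Alice's report under $S$. Since $\mathbb P(Y=\cdot\mid\widehat X)=\mathbb E[\mathbb P(Y=\cdot\mid X)\mid \widehat X]$, the Pythagorean identity gives
$$\mathrm{Suff}(S;U):=J(U)-J(SU)=\mathbb E\,\|\mathbb P(Y=\cdot\mid X)-\mathbb P(Y=\cdot\mid\widehat X)\|_2^2\ge0.\tag{1}$$
This is a quadratic instance of the identity between information loss and Bregman divergence [BMDG05], which Lin and Mei [LM25] use to measure approximate sufficiency.

Let $W_t$ be the least $j\ge1$ such that Alice gives the same report on tasks $t$ and $t+j$, with $W_t=\infty$ if there is none. With $n_0=\lceil T/2\rceil$, our rule pays
$$\frac1{n_0}\sum_{t=1}^{n_0}w(W_t)\,\mathbf 1\{\text{Bob gives the same report on tasks }t\text{ and }t+W_t\},\tag{2}$$
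clipped to the permitted range. Terms with $W_t=\infty$ are zero. The weights $w(j)$ are built from a Chebyshev polynomial in Appendix B.1.

**Theorem 2 (Regret of the waiting-time rule).** *For every $b\in[2,\infty]$ there are weights such that the rule (2), clipped to $[-b,b]$, satisfies*
$$\sup_U|F(U)-J(U)|\le \frac{KC}{T\Lambda_b}.$$
*Consequently, $F(U)-F(SU)\ge\mathrm{Suff}(S;U)-2KC/(T\Lambda_b)$ for all $U$ and $S$.*

See Appendix B.1 for the proof. The last inequality bounds the regret. It also shows that any strategy earning as much as the truth is an approximately sufficient statistic, whatever the rank of the prior.

**Corollary 1 (Task complexity).** *For $C\ge4$, $T\ge2$ and $B\in[16,\infty]$,*
$$\varepsilon^\star(C,T,B)\asymp\min\Big\{1,\ \frac{C}{T\min\{T,\log(BT)\}}\Big\}.$$
*For $0<\varepsilon\le c$, the least $T$ with $\varepsilon^\star(C,T,B)\le\varepsilon$ is of order*
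$$\sqrt{C/\varepsilon}+\frac{C}{\varepsilon\log(BC/\varepsilon)}.\tag{3}$$
*If the rule must reward information at $E$ instead of effort, (3) holds for $\varepsilon\le c/\log C$. All implied constants are absolute.*

The proof is in Appendix B.2. A payment range polynomial in $C/\varepsilon$ saves only a constant factor over a constant range. The square-root rate requires a range exponential in $\sqrt{C/\varepsilon}$.

### 4.3 Informed truthfulness

The functional $J$ can increase when Bob merges labels, so Theorem 2 does not control joint deviations. Shannon's mutual information $I(U)$ is monotone on both sides, and the same weights estimate it at the rate familiar from [JVHW15, WY16].

**Proposition 3 (Paying Shannon information).** *If $b\ge2(1+\log C)$ and $C^2\le cT\Lambda_b$, there is a rule with $|p|\le b$ and $\sup_U|F(U)-I(U)|\le KC^2/(T\Lambda_b)$.*

The proof is in Appendix B.3. To avoid the factor $C^2$, we construct a functional that is nearly monotone on both sides and has a much smaller plug-in bias.

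Place the two label sets side by side in $[N]$, where $N=2C$. Let $D_a$ denote the diagonal matrix of a vector $a$. Associate with $U$ the vector $d=(\pi,q)$ and the matrix
$$A=\begin{pmatrix}0&U-\pi q^\top\\ (U-\pi q^\top)^\top&0\end{pmatrix}.$$
Let $\mathcal G=\{G\succeq0:\ G_{ii}\le1\text{ for all }i\}$ and $\Gamma(U)=\max_{G\in\mathcal G}\langle G,A\rangle$. Up to scaling, this is the Grothendieck relaxation of the cut norm [AN06]. It is at least $2\,\mathrm{Cov}(f(X),g(Y))$ for all $[-1,1]$-valued $f,g$, and it vanishes exactly on independent priors.

We smooth $\Gamma$ twice: by a matrix entropy, as in [Nes07], and then by an infimal convolution, in the manner of [LL86]. Fix $\gamma\in(0,1]$, and set
$$n=\lfloor T/2\rfloor,\qquad\beta=6\log(6T)/\gamma,\qquad\tau=3\beta/n .$$
For a symmetric matrix $A$ and vectors $a\ge0$, $d>0$, define
$$\mathcal H(\rho)=\beta^{-1}\operatorname{tr}\big(\rho-\rho\log(T\rho)\big),\qquad \Phi(A,a)=\max_{G\in\mathcal G}\big\{\langle G,A\rangle+\mathcal H(D_a^{1/2}GD_a^{1/2})\big\},$$
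$$\Psi(A,d)=\min_{0<a\le2d}\big\{\Phi(A,a)+\chi(a,d)\big\},\qquad\chi(a,d)=\sum_i\frac{(a_i-d_i)^2}{a_i}.$$
Write $e_X,e_Y\in\mathbb R^N$ for the basis vectors of Alice's and Bob's reports. The rule pays $\Psi(\widehat A,\widehat d+\tau\mathbf 1)$, where
$$\widehat d=\frac1n\sum_{t\le n}(e_{X_t}+e_{Y_t}),\qquad\widehat A=\frac1n\sum_{t\le n}(\xi_t+\xi_t^\top),\qquad\xi_t=e_{X_t}(e_{Y_t}-e_{Y_{n+t}})^\top.$$

**Theorem 4 (Informed regret of the spectral rule).** *Suppose $N\tau\le1$. The rule above takes values in $[0,5]$ and satisfies*
$$\mathrm{Reg}_{\rm inf}(p)\le4N\tau\le\frac{KC\log T}{\gamma T}.$$
*Moreover, $\Gamma(U)-\gamma-N\tau\le F(U)\le\Gamma(U)+3N\tau$ for every prior $U$.*

See Appendix C.1 for the proof. The smoothing error $\gamma$ does not enter the regret additively, because both smoothing steps nearly preserve data processing. We can therefore keep $\gamma$ constant as $T$ grows. In exchange, a positive reward is guaranteed only for priors with $\Gamma(U)$ above roughly $\gamma$.

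**Corollary 2 (Minimax informed regret).** *For $C\ge4$, $T\ge2$ and $B\in[16,\infty]$,*
$$c\min\Big\{1,\frac{C}{T\Lambda_B}\Big\}\le\varepsilon^\star_{\rm inf}(C,T,B)\le\frac{KC\log T}{T}.$$
*If $B\ge16(1+\log C)$, then also $\varepsilon^\star_{\rm inf}(C,T,B)\le KC^2/(T\Lambda_B)$.*

The proof is in Appendix C.2. For constant $B$, informed truthfulness thus needs $\Omega(C/(\varepsilon\log(C/\varepsilon)))$ tasks, and $O((C/\varepsilon)\log(C/\varepsilon))$ suffice. For fixed $C$ and $B\ge16(1+\log C)$, the minimax informed regret has exact order $1/(T\Lambda_B)$.

## 5 Examples

### 5.1 Noisy annotators

Let $U$ be any dependent prior supported on its first $k\le C-2$ rows, and put $\Delta=J(U)-\|q\|_2^2>0$. For example, two unbiased binary labels with correlation $\rho$ give $\Delta=\rho^2/2$.

We have $J(U^\theta)=J(U)-\theta\Delta$. Hence $4/\Delta$ times the rule of Theorem 2 rewards effort at $U$ once the error in that theorem is at most $\Delta/8$. Theorem 1 supplies the converse. So for $B\ge8/\Delta$ and small $\varepsilon$, the task complexity (3) holds with $U$ in place of $E$, with constants depending only on $k$ and $\Delta$.

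### 5.2 Minibatch objectives

Information measures also serve as training objectives, for instance under label noise [XCKW19]. Let $X$ be a learned code with $C\ge4$ values, and let $Y$ be a label or a second view. Let $p$ be any objective bounded by $B\ge2$ and computed from a batch of $T$ pairs.

Suppose that, for a fair binary $Y$, the objective prefers the perfect code to the constant code of Definition 2 by one unit. Theorem 1(b) then gives a distribution on which post-processing the code, without looking at $Y$, raises the expected objective by at least $c\min\{1/\log C,\ C/(T\Lambda_B)\}$.

## 6 Conclusion

We have determined the number of tasks needed for approximate dominant truthfulness, jointly in the number of labels, the accuracy and the payment range. With bounded payments, informed truthfulness costs at most two further logarithmic factors.

Some questions remain. The first is the exact dependence of informed regret on $C$, particularly for large payments. The second is the case $C=3$, which our lower bound does not cover; for $C=2$ the determinant mechanism has zero regret. Finally, our upper bounds assume that an agent uses the same strategy on every task. The lower bound applies to any larger class of strategies, but the optimal rate for such a class may be slower.

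## A Proofs in Section 4.1

Auxiliary notation is local to each appendix. We write $\mathrm{Ch}_L$ for the Chebyshev polynomial of degree $L$, so that $\mathrm{Ch}_L(\cos\alpha)=\cos L\alpha$.

### A.1 A signed measure with light tails

**Lemma 1.** *Let $D\ge1$ be an integer, $w>0$ and $\delta=w/D^2$. There is a signed measure $\sigma$ on $[0,w]$ such that*
$$\int P\,d\sigma=\delta P'(0)\quad\text{for every polynomial $P$ of degree at most }D,\qquad\int(1+s/\delta)^2\,d|\sigma|(s)\le144 .$$

*Proof.* By scaling, assume $w=1$. Markov's polynomial inequality gives $|P'(0)|\le2(3D)^2\sup_{[0,1]}|P|$ whenever $\deg P\le3D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma_0$ of total variation at most $18$ with $\int P\,d\sigma_0=\delta P'(0)$ for all such $P$.

Consider the polynomial
$$W(s)=\Big(\frac{1-\mathrm{Ch}_D(1-2s)}{2D^2s}\Big)^2,$$
which has degree $2D-2$. For $s=\sin^2\alpha$, the expression in parentheses equals $\sin^2(D\alpha)/(D^2\sin^2\alpha)$, which is at most $\min\{1,\delta/s\}$. Thus $W(0)=1$ and $W(s)\le4(1+s/\delta)^{-2}$.

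Let $\sigma$ be $W\sigma_0$ minus an atom at zero of mass $\int W\,d\sigma_0$. If $\deg P\le D$, then
$$\int P\,d\sigma=\int(P-P(0))\,W\,d\sigma_0=\delta P'(0).$$
Each of the two parts of $\sigma$ contributes at most $72$ to the weighted total variation. ∎

### A.2 Proof of Theorem 1

Write $\varepsilon=\mathrm{Reg}(p)$ and $g(\theta)=F(U^\theta)$. For $\theta\le\theta'$, further skipping turns $U^\theta$ into $U^{\theta'}$, so $g(\theta')\le g(\theta)+\varepsilon$. Let $\varphi$ be either of the polynomials
$$\varphi_0(u)=-g(u),\qquad\varphi_1(u)=g(1-u).$$
Both satisfy
$$\varphi(u')\ge\varphi(u)-\varepsilon\qquad\text{for }0\le u\le u'\le1.\tag{4}$$

Fix an integer $D\in[1,T]$. Set $\zeta=2Be^{-D}$ if $D<T$, and $\zeta=0$ if $D=T$. Let $m_\star=\min\{C-k-1,\,TD\}$. We claim that there is a constant $K_k\ge1$, depending only on $k$, such that
$$\varphi(u)-\varphi(v)\le K_k\Big[\varepsilon\Big(1+\frac{uTD}{m}\Big)+T^2\zeta\Big]\tag{5}$$
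for all integers $1\le m\le m_\star$, all $u\in[0,3/4]$ and all $v\in[\frac{m-1}{8TD},1]$.

Assume (5) for now, and choose $D=\min\{T,\lceil\log(8K_kBT^4)\rceil\}$. Then $K_kT^4\zeta\le1/4$ and $D=O_k(\Lambda_B)$. Since $C-k-1\ge C/(k+2)$,
$$\frac{TD}{m_\star}=O_k\Big(\max\Big\{1,\frac{T\Lambda_B}{C}\Big\}\Big).$$

For part (a), apply (5) to $\varphi_0$ with $u=3/4$, $v=1/4$ and $m=m_\star$. This gives $1\le2K_k\varepsilon TD/m_\star+1/4$, which is the desired bound.

For part (b), let $r=\lfloor\log_2m_\star\rfloor$ and $v_j=(2^j-1)/(8TD)$. Apply (5) with $(u,v,m)=(v_{j+1},v_j,2^j)$ for $0\le j<r$, and with $(u,v,m)=(1/2,v_r,2^r)$. Summing, and using $r+1\le m_\star\le T^2$, we obtain
$$\varphi(1/2)-\varphi(0)\le K_k\varepsilon\,(2r+1+TD/m_\star)+1/4 .$$
The left-hand sides for $\varphi_0$ and $\varphi_1$ add up to $g(0)-g(1)\ge1$. Since $r\le\log_2C$, part (b) follows.

**Proof of claim (5).** Put $w=D/(16kT)$ and $\delta=w/D^2=1/(16kTD)$. Note that $w\le1/(16k)$ and $m\delta\le1/(16k)$.

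*Step 1: splitting labels.* Let $\mathcal R\subset\mathbb R^k$ be the union of the $k+1$ segments $\{s\,\mathbf v:0\le s\le w\}$, where $\mathbf v\in\{e_1,\dots,e_k,\mathbf 1\}$.

For $t\in[0,3/4]$ and $a_1,\dots,a_m\in\mathbb R^k$, define a matrix $V_t(a_1,\dots,a_m)$ by the table below, where $|a|=\sum_xa_x$. All other rows are zero. The table also defines a function $\ell$ on $\mathcal R$ and a map $\vartheta$.

| | Case $\varphi=\varphi_0$ | Case $\varphi=\varphi_1$ |
|---|---|---|
| row $x\le k$ | $(1-t-\sum_ia_{i,x})\,U_x$ | $(t+\sum_i(\lvert a_i\rvert-a_{i,x}))\,U_x$ |
| row $k+1$ | $t\,q$ | $(1-t-\sum_i\lvert a_i\rvert)\,q$ |
| row $k+1+i$ | $\sum_xa_{i,x}U_x$ | $\sum_xa_{i,x}U_x$ |
| $\ell(se_x)$ | $0$ | $s$ |
| $\ell(s\mathbf 1)$ | $s$ | $(k-1)s$ |
| $\vartheta(u)$ | $u$ | $1-u$ |

The matrix $V_t$ is affine in $(a_1,\dots,a_m)$, and its rows sum to $q$.

Call $(a_1,\dots,a_m)\in\mathcal R^m$ *admissible* if $\sum_i\|a_i\|_\infty\le1/(4k)$. In that case $V_t$ is nonnegative, so it is a prior. Merge row $k+1+i$ into row $x$ when $a_i$ is a multiple of $e_x$, and into row $k+1$ when it is a multiple of $\mathbf 1$. In both cases of the table, the result is $U^\theta$ with $\theta=\vartheta(t+\sum_i\ell(a_i))$.

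Only proportional rows were merged, so random splitting recovers $V_t$ from $U^\theta$. Applying the regret bound in both directions shows that
$$G_t(a_1,\dots,a_m):=F\big(V_t(a_1,\dots,a_m)\big)-g\Big(\vartheta\big(t+\textstyle\sum_i\ell(a_i)\big)\Big)$$
satisfies $|G_t|\le\varepsilon$ on admissible tuples. Set $G_t=0$ on the rest of $\mathcal R^m$.

*Step 2: varying one label.* Take $\sigma$ from Lemma 1 and let $M=144(k+1)$. Define a signed measure $\mu$ on $\mathcal R$ by
$$\int f\,d\mu=\frac1M\int\Big(f(s\mathbf 1)-\sum_{x=1}^kf(se_x)\Big)d\sigma(s).$$
It has total mass zero, and $\int(1+\|a\|_\infty/\delta)^2d|\mu|\le1$. Add equal atoms at zero to its positive and negative parts so that both become probability measures $\nu_+$ and $\nu_-$. Then
$$\nu_+-\nu_-=\mu,\qquad\mathbb E_{\nu_\pm}\|a\|_\infty\le\delta,\qquad\mathbb E_{\nu_\pm}\|a\|_\infty^2\le\delta^2 .$$

Fix $j$ and all $a_i$ with $i\ne j$. Put $\Sigma_j=\sum_{i\ne j}\|a_i\|_\infty$ and $Z_j=\sum_{i\ne j}\ell(a_i)$, so that $Z_j\le k\Sigma_j$. Suppose $\Sigma_j\le1/(8k)$. Then every choice of $a_j\in\mathcal R$ gives an admissible tuple.

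For each direction $\mathbf v$, let $P_{\mathbf v}(s)$ be the value of $G_t$ at $a_j=s\mathbf v$. This is a polynomial of degree at most $T$ on $[0,w]$. The derivative of $F(V_t)$ at $s=0$ is linear in $\mathbf v$, and $\mathbf 1=\sum_xe_x$. Its contribution therefore cancels in the following expression, and the table gives
$$P_{\mathbf 1}'(0)-\sum_xP_{e_x}'(0)=\varphi'(t+Z_j).$$

Each $P_{\mathbf v}$ is a difference of two functions $s\mapsto F(V+s\Delta)$, where $V+s\Delta$ is a prior for $s\in[0,w]$ and $\|\Delta\|_1\le2k$. Since $F(V)=\langle p,V^{\otimes T}\rangle$, the $l$-th derivative of such a function is bounded by $B(2kT)^l$. If $D<T$, its Taylor remainder after degree $D$ is at most
$$\frac{B(2kTw)^{D+1}}{(D+1)!}\le B(e/8)^{D+1}\le Be^{-D}.$$
If $D=T$, the remainder is zero. So $P_{\mathbf v}$ is within $\zeta$ of its Taylor polynomial of degree $D$, and Lemma 1 yields
$$\int G_t\,d\mu(a_j)\ge\frac\delta M\varphi'(t+Z_j)-\zeta\qquad\text{whenever }\Sigma_j\le\frac1{8k}.\tag{6}$$
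For all other values of $\Sigma_j$, the left-hand side is at least $-\varepsilon$.

*Step 3: summing over labels.* Let $\mathbb E_j$ denote expectation over independent $a_i\sim\nu_+$ for $i<j$ and $a_i\sim\nu_-$ for $i>j$. By telescoping,
$$2\varepsilon\ge\int G_t\,d\nu_+^{\otimes m}-\int G_t\,d\nu_-^{\otimes m}=\sum_{j=1}^m\mathbb E_j\int G_t\,d\mu(a_j).$$

Let $\mathcal E_j=\{\Sigma_j\le1/(8k)\}$. The variable $\Sigma_j$ has mean at most $1/(16k)$ and variance at most $m\delta^2$. Chebyshev's inequality gives $\sum_j\mathbb P(\mathcal E_j^c)\le(16km\delta)^2\le1$. Together with (6), this implies
$$\frac\delta M\sum_j\mathbb E_j\big[\varphi'(t+Z_j)\mathbf 1_{\mathcal E_j}\big]\le3\varepsilon+m\zeta .$$
Neither $Z_j$ nor $\mathcal E_j$ depends on $t$. Integrating over $t\in[0,u]$ gives
$$\sum_j\mathbb E_j\big[(\varphi(u+Z_j)-\varphi(Z_j))\mathbf 1_{\mathcal E_j}\big]\le\frac{Mu}{\delta}(3\varepsilon+m\zeta).\tag{7}$$

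Let $\omega=\varphi(u)-\varphi(v)$. We may assume $\omega\ge2\varepsilon$, since otherwise the final bound below holds already. By Markov's inequality, $\Sigma_j\le2(m-1)\delta$ with probability at least $1/2$. This event is contained in $\mathcal E_j$ and implies $Z_j\le(m-1)/(8TD)\le v$. On it, (4) gives $\varphi(u+Z_j)-\varphi(Z_j)\ge\omega-2\varepsilon$. On the rest of $\mathcal E_j$, that difference is at least $-\varepsilon$.

Each summand in (7) is therefore at least $\omega/2-2\varepsilon$, and
$$\omega\le4\varepsilon+\frac{6Mu\varepsilon}{m\delta}+\frac{2M\zeta}\delta .$$
Substituting $1/\delta=16kTD\le16kT^2$ proves (5). ∎

## B Proofs for the waiting-time rules

### B.1 Proof of Theorem 2

**The weights.** Let
$$L=\max\{1,\min\{\lfloor T/2\rfloor,\lfloor\log(bT)/8\rfloor\}\},\qquad n=\big\lfloor\lfloor T/2\rfloor/L\big\rfloor,\qquad\delta=\frac1{nL^2}.$$
Then $T/6\le nL\le\lfloor T/2\rfloor$ and $L\ge\Lambda_b/16$, so $\delta\le96/(T\Lambda_b)$. Define
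$$Q(z)=\frac{z\,(1-\mathrm{Ch}_L(2z-1))}{2L^2(1-z)}=\sum_{l=1}^Lc_lz^l,\qquad w(j)=\sum_{l:\,nl\ge j}c_l,\qquad r(s)=Q\big((1-s)^n\big).$$
In particular, $w(j)=0$ for $j>nL$. We use three properties, valid for $s\in(0,1]$:
$$\sum_{j\ge1}w(j)(1-s)^{j-1}=\frac{1-r(s)}s,\qquad0\le s\,r(s)\le\delta,\qquad|w(j)|\le6^L\le6(bT)^{1/4}.\tag{8}$$

The first follows by summing geometric series, since $\mathrm{Ch}_L'(1)=L^2$ gives $Q(1)=1$.

For the second, $Q\ge0$ on $[0,1]$ and $r(1)=0$. If $s<1$, put $z=(1-s)^n$. Then $s\le n^{-1}\log(1/z)$ and $z\log(1/z)\le1-z$. Hence $s\,r(s)\le(1-\mathrm{Ch}_L(2z-1))/(2nL^2)\le\delta$.

For the third, all roots of $\mathrm{Ch}_L(2z-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $|\mathrm{Ch}_L(-3)|\le6^L$. Dividing by $1-z$ takes partial sums of coefficients, so $\sum_l|c_l|\le L(1+6^L)/(2L^2)\le6^L$.

**The bias.** Let $P$ be the unclipped statistic (2). Since $n_0+nL\le T$, every summand has the same mean, and
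$$\mathbb E P=\sum_x\|U_x\|_2^2\sum_{j\ge1}w(j)(1-\pi_x)^{j-1}=J(U)-\sum_{x:\pi_x>0}\frac{\|U_x\|_2^2}{\pi_x}\,r(\pi_x).$$
Using $\|U_x\|_2\le\pi_x$ and (8), we get $0\le J(U)-\mathbb EP\le C\delta$.

**Clipping.** Assume $b<\infty$. Changing the reports on task $i$ affects at most three summands of $P$. They are the one with $t=i$, the one with $t+W_t=i$ before the change, and the one with $t+W_t=i$ after it. By (8), $P$ therefore has bounded differences at most
$$K(bT)^{1/4}(1+\log T)/T.\tag{9}$$
The logarithm is included for use in Appendix B.3.

By McDiarmid's inequality, (9) makes $Z=P-\mathbb EP$ sub-Gaussian, with
$$\mathbb EZ^{16}\le K(bT)^4(1+\log T)^{16}/T^8\le Kb^4/T^2 .$$
If $|\mathbb EP|\le b/2$, clipping to $[-b,b]$ changes the mean by at most
$$\mathbb E\big[|Z|\mathbf 1\{|Z|>b/2\}\big]\le(2/b)^{15}\,\mathbb EZ^{16}\le K/T^2.\tag{10}$$

To check the condition on the mean, note that $1-\mathrm{Ch}_L(y)\le L^2(1-y)$ on $[-1,1]$. This gives $0\le r\le1$, and hence $0\le\mathbb EP\le J(U)\le1\le b/2$.

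Since $\Lambda_b\le T$, the total error is at most $KC/(T\Lambda_b)$. The second assertion follows from (1). ∎

### B.2 Proof of Corollary 1

The lower bounds are Theorem 1 with $k=2$.

For the upper bound, take $b=B/8$, so that $\Lambda_b\ge\Lambda_B/3$. Let $\eta$ be the error bound in Theorem 2, and multiply that rule by $8$. Its regret is at most $16\eta$. Since $J(E^\theta)=1-\theta/2$, it rewards both effort and information at $E$ if $16\eta\le1$.

If $16\eta>1$, use the *agreement rule*, which pays $4$ when the two reports on the first task coincide and $0$ otherwise. It has $F(E^\theta)=4(1-\theta)$ and informed regret at most $4$. This proves the first display.

For (3), put $M=C/\varepsilon$. In the stated range of $\varepsilon$, Theorem 1 forces $T\Lambda_B\ge cM$. Thus $T\ge\sqrt{cM}$, and either $T\ge M$ or $T\ge cM/\log(BM)$.

Conversely, suppose $T\ge K(\sqrt M+M/\log(BM))$ with $K\ge1$. Then $\log(BT)\ge\frac12\log(BM)$, so $T\Lambda_B\ge KM/2$. For large $K$, the regret is at most $\varepsilon$. ∎

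### B.3 Proof of Proposition 3

Keep the weights of Appendix B.1. For an i.i.d. sequence with law $\lambda$ and waiting times $W_t$, set
$$\widehat H=\frac1{n_0}\sum_{t\le n_0}\ \sum_{1\le j<W_t}\frac{w(j)}j .$$
By (8),
$$\mathbb E\widehat H=\sum_z\lambda_z\sum_j\frac{w(j)}j(1-\lambda_z)^j=\sum_{z:\lambda_z>0}\lambda_z\int_{\lambda_z}^1\frac{1-r(s)}s\,ds .$$
Each symbol's term falls short of $\lambda_z\log(1/\lambda_z)$ by an amount between $0$ and $\lambda_z\int_{\lambda_z}^1\delta s^{-2}ds\le\delta$.

Apply this to Alice's reports, Bob's reports and the pairs. The statistic $P=\widehat H_X+\widehat H_Y-\widehat H_{XY}$ then satisfies $|\mathbb EP-I(U)|\le C^2\delta$. This is at most $1$ by assumption, so $|\mathbb EP|\le1+\log C\le b/2$.

The three-summand argument of Appendix B.1 gives (9) for each of the three statistics. Hence (10) applies to the clipped rule. ∎

## C Proofs for the spectral rule

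### C.1 Proof of Theorem 4

We use two known facts about symmetric matrices.

- The relative entropy $\mathsf D(\rho\|\rho')=\operatorname{tr}(\rho\log\rho-\rho\log\rho'-\rho+\rho')$ is jointly convex on positive semidefinite pairs [Lin74]. It is also homogeneous of degree one, and hence subadditive.
- For a fixed $H$ and independent bounded random $Z_t$, we have $\mathbb E\operatorname{tr}\exp(H+\sum_tZ_t)\le\operatorname{tr}\exp(H+\sum_t\log\mathbb Ee^{Z_t})$. This follows by iterating [Tro12, Corollary 3.3], a consequence of Lieb's concavity theorem.

Put $\eta=N/(\beta T)$ and $\bar d=d+\tau\mathbf 1$, and let $\psi(U)=\Psi(A,\bar d)$. Since $\beta\ge4$, we have $N/n\le N\tau/12$ and $\eta\le N\tau/48$. We will show that the payment lies in $[0,5]$, and that
$$\Gamma(U)-\gamma\le\psi(U)\le\Gamma(U)+\eta,\tag{11}$$
$$\psi(SUS'^\top)\le\psi(U)+N\tau,\tag{12}$$
$$F(U)\ge\psi(U)-N\tau,\tag{13}$$
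$$F(U)\le\psi(U)+2N\tau.\tag{14}$$
Claims (12)–(14) give the regret bound. Claims (11), (13) and (14) give the comparison with $\Gamma$.

**Preliminary estimates.** We have $\mathcal H(\rho)=\operatorname{tr}h(\rho)$ for $h(\lambda)=(\lambda-\lambda\log(T\lambda))/\beta$. The function $h$ is concave, with $h(0)=0$ and $\max h=1/(\beta T)$. So $h(\lambda+s)-h(\lambda)\le1/(\beta T)$ for all $\lambda,s\ge0$. Also $h'\ge-\gamma/6$ on $(0,6]$.

By monotonicity of eigenvalues, $0\preceq\rho\preceq\rho'$ therefore implies
$$-\frac\gamma6\operatorname{tr}(\rho'-\rho)\le\mathcal H(\rho')-\mathcal H(\rho)\le\eta,\tag{15}$$
where the left inequality assumes $\operatorname{tr}\rho'\le6$. For a column-stochastic $N\times N$ matrix $P$, we deduce
$$\Phi(PAP^\top,a')\le\Phi(A,a)+\eta\qquad\text{if }a'\ge Pa,\tag{16}$$
$$\Phi(A,a)\le\Phi(A,a')+\|a'-a\|_1/6\qquad\text{if }a\le a'\text{ and }\|a'\|_1\le6.\tag{17}$$

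To prove (16), take $G'\in\mathcal G$ and set $G=P^\top G'P$. The entries of $G'$ are bounded by $1$, so $G\in\mathcal G$. Moreover, $\langle G,A\rangle=\langle G',PAP^\top\rangle$.

Every probability vector $v$ satisfies $vv^\top\preceq D_v$, so $PD_aP^\top\preceq D_{Pa}\preceq D_{a'}$. The matrix $D_a^{1/2}GD_a^{1/2}$ has the same spectrum as the left side of
$$G'^{1/2}PD_aP^\top G'^{1/2}\preceq G'^{1/2}D_{a'}G'^{1/2},$$
and $D_{a'}^{1/2}G'D_{a'}^{1/2}$ has the same spectrum as the right side. Now (16) follows from the right inequality in (15). Applying the left inequality to $G^{1/2}D_aG^{1/2}\preceq G^{1/2}D_{a'}G^{1/2}$ gives (17).

Next, since $\|\bar d\|_1=2+N\tau\le3$, there is a vector $a^\star$ with
$$\bar d\le a^\star\le\tfrac32\bar d,\qquad\Phi(A,a^\star)+\chi(a^\star,\bar d)\le\psi(U)+\eta.\tag{18}$$
To find it, start from a minimizer and lower each coordinate that exceeds $\frac32\bar d_i$ to that value. Per unit of mass removed, $\chi$ falls by at least $5/9$, while $\Phi$ rises by at most $1/6$ by (17). Then raise each coordinate below $\bar d_i$ to that value. This does not increase $\chi$, and it increases $\Phi$ by at most $\eta$ by (16).

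**Proof of claim (11).** Every feasible $a$ has $\|a\|_1\le6$. By (15) with $\rho=0$, the entropy term lies in $[-\gamma,\eta]$. Since $\chi\ge0$ and $\chi(\bar d,\bar d)=0$, claim (11) follows.

The same argument bounds the payment by $\|\widehat A\|_1+\eta\le5$. Taking $G=0$ shows that $\Phi\ge0$, so the payment is nonnegative.

**Proof of claim (12).** Let $P=S\oplus S'$. The strategies replace $(A,d)$ by $(PAP^\top,Pd)$. Write $a_i^\star=\omega_i\bar d_i$ with $\omega_i\in[1,3/2]$, and set $a^\circ_i=\omega_id_i$ and $a'=Pa^\circ+\tau\mathbf 1$.

Then $0<a'\le2(Pd+\tau\mathbf 1)$, so $a'$ is feasible for the new prior. By (16) and (17),
$$\Phi(PAP^\top,a')\le\Phi(A,a^\circ)+\eta\le\Phi(A,a^\star)+N\tau/4+\eta .$$
By the Cauchy–Schwarz inequality,
$$\chi(a',Pd+\tau\mathbf 1)=\sum_j\frac{\big(\sum_iP_{ji}d_i(\omega_i-1)\big)^2}{\sum_iP_{ji}d_i\omega_i+\tau}\le\sum_id_i\frac{(\omega_i-1)^2}{\omega_i}\le\chi(a^\star,\bar d).$$
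Adding these bounds and using (18) gives $\psi(SUS'^\top)\le\psi(U)+N\tau/4+2\eta$, which implies (12).

**Proof of claim (13).** Let $\mathsf e(a)=\sum_ia_i\log a_i$. We first show that $\Psi(A,d)+\mathsf e(d)$ is jointly convex in $(A,d)$.

Fix $G\in\mathcal G$, let $g_i$ be the columns of $G^{1/2}$, and put $\rho_a=\sum_ia_ig_ig_i^\top$. Let $a>0$ be a finitely supported random vector with mean $\bar a$. Subadditivity of $\mathsf D$ and $\|g_i\|_2\le1$ give
$$\mathbb E\operatorname{tr}\rho_a\log\rho_a-\operatorname{tr}\rho_{\bar a}\log\rho_{\bar a}=\mathbb E\,\mathsf D(\rho_a\|\rho_{\bar a})\le\sum_i\mathbb E\,\mathsf D(a_i\|\bar a_i)=\mathbb E\,\mathsf e(a)-\mathsf e(\bar a).$$
So $\mathcal H(\rho_a)+\mathsf e(a)/\beta$ is convex in $a$. Taking the maximum over $G$ shows that $\Phi(A,a)+\mathsf e(a)/\beta$ is convex in $(A,a)$.

The remaining part, $\chi(a,d)-\mathsf e(a)/\beta+\mathsf e(d)$, is a sum over coordinates. With $r=d_i/a_i\ge1/2$, the Hessian of its $i$-th term is
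$$\frac1{a_i}\begin{pmatrix}2r^2-1/\beta&-2r\\-2r&2+1/r\end{pmatrix}.$$
The matrix in parentheses has positive diagonal and determinant $2r-(2+1/r)/\beta\ge1-4/\beta\ge0$. This part is thus convex on the convex set $\{0<a\le2d\}$. Minimizing the sum of the two parts over $a$ preserves convexity.

Now $\mathbb E\widehat A=A$, $\mathbb E\widehat d=d$ and $\operatorname{Var}(\widehat d_i)\le d_i/n$. Jensen's inequality and $\log x\le x-1$ yield
$$F(U)\ge\psi(U)-\big[\mathbb E\,\mathsf e(\widehat d+\tau\mathbf 1)-\mathsf e(\bar d)\big]\ge\psi(U)-\sum_i\frac{\operatorname{Var}(\widehat d_i)}{\bar d_i}\ge\psi(U)-\frac Nn .$$

**Proof of claim (14).** Write $a=a^\star$. The binomial lower tail bound gives, for each $i$ with $d_i>0$,
$$\mathbb P\big(\widehat d_i+\tau<\tfrac34\bar d_i\big)\le\exp\Big(-\frac{n(d_i+\tau)^2}{32d_i}\Big)\le e^{-n\tau/8}\le\frac1T .$$
The event is empty when $d_i=0$. So, except with probability at most $N/T$, we have $a\le2(\widehat d+\tau\mathbf 1)$, and $a$ is feasible in the definition of the payment.

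Since $\Phi,\chi\ge0$ and the payment is at most $5$,
$$F(U)\le\mathbb E\,\Phi(\widehat A,a)+\mathbb E\,\chi(a,\widehat d+\tau\mathbf 1)+\frac{5N}T\le\mathbb E\,\Phi(\widehat A,a)+\chi(a,\bar d)+\frac Nn+\frac{5N}T .$$
In view of (18) and $\eta+N/n+5N/T\le N\tau$, it remains to prove
$$\mathbb E\,\Phi(\widehat A,a)\le\Phi(A,a)+N\tau.\tag{19}$$

Dualize the constraints $G_{ii}\le1$, which satisfy Slater's condition. Since $\sup_{\rho\succeq0}\{\langle\rho,H\rangle+\mathcal H(\rho)\}=\operatorname{tr}e^{\beta H}/(\beta T)$, every symmetric $A'$ satisfies
$$\Phi(A',a)=\inf_{z\ge0}\Big\{\sum_iz_i+\frac1{\beta T}\operatorname{tr}\exp\big(\beta D_a^{-1/2}(A'-D_z)D_a^{-1/2}\big)\Big\}.\tag{20}$$

Let $M_t=D_a^{-1/2}(\xi_t+\xi_t^\top)D_a^{-1/2}$, and abbreviate $(X,Y,Y')=(X_t,Y_t,Y_{n+t})$. Then $M_t=uv^\top+vu^\top$ for the orthogonal vectors
$$u=e_X/\sqrt{a_X},\qquad v=e_Y/\sqrt{a_Y}-e_{Y'}/\sqrt{a_{Y'}} .$$
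Hence $\|M_t\|_{\rm op}\le\sqrt2/\tau$, and
$$M_t^2=\|v\|_2^2uu^\top+\|u\|_2^2vv^\top\preceq\Big(\frac1{a_Y}+\frac1{a_{Y'}}\Big)\frac{e_Xe_X^\top}{a_X}+\frac2{a_X}\Big(\frac{e_Ye_Y^\top}{a_Y}+\frac{e_{Y'}e_{Y'}^\top}{a_{Y'}}\Big).$$
The right-hand side is diagonal. Write its expectation as $D_\kappa$. Since $a\ge d$,
$$\sum_ia_i\kappa_i=\mathbb E\Big[\frac1{a_Y}+\frac1{a_{Y'}}+\frac4{a_X}\Big]\le6C=3N .$$

The matrices $Z_t=(\beta/n)(M_t-\mathbb EM_t)$ are independent and centered, with norm at most $2\sqrt2/3<1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and operator monotonicity of the logarithm, we get
$$\log\mathbb Ee^{Z_t}\preceq\mathbb EZ_t^2\preceq(\beta/n)^2D_\kappa .$$

Given $z\ge0$, put $H=\beta D_a^{-1/2}(A-D_z)D_a^{-1/2}$ and $z_i'=z_i+(\beta/n)a_i\kappa_i$. Then
$$\beta D_a^{-1/2}(\widehat A-D_{z'})D_a^{-1/2}=H-\frac{\beta^2}nD_\kappa+\sum_tZ_t .$$
By the second fact above and monotonicity of the trace exponential, the expected trace exponential of this matrix is at most $\operatorname{tr}e^H$. Also $\sum_i(z_i'-z_i)\le3N\beta/n=N\tau$.

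Substitute $z'$ into (20) for $A'=\widehat A$, take expectations, and then take the infimum over $z$. This proves (19), and with it the theorem. ∎

### C.2 Proof of Corollary 2

The lower bound follows from Theorem 1, because $\mathrm{Reg}_{\rm inf}\ge\mathrm{Reg}$.

For the first upper bound, the only nonzero block of the centered matrix of $E^\theta$ is $\frac{1-\theta}4\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. A rank-one sign matrix $G$ attains the bound $\langle G,A\rangle\le\|A\|_1$, so $\Gamma(E^\theta)=2(1-\theta)$.

Take $\gamma=1/4$. If $N\tau\le1/16$, Theorem 4 gives
$$F(E^{1/4})-F(E^{3/4})\ge1-\gamma-4N\tau\ge1/2 .$$
Twice the spectral rule then rewards effort, is bounded by $10$, and has informed regret at most $8N\tau$. If $N\tau>1/16$, then $C\log T/T\ge c$, and the agreement rule of Appendix B.2 suffices.

For the second upper bound, $I(E^\theta)=(1-\theta)\log2$, and $I$ obeys data processing on both sides. If $C^2/(T\Lambda_B)$ is below a small absolute constant, take $8$ times the rule of Proposition 3 with $b=B/8$. It rewards effort and has informed regret at most $KC^2/(T\Lambda_B)$. Otherwise, the agreement rule again suffices. ∎
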